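# The Information Cost of Learning the KLT of a Gaussian Source Without Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to leading order, what a coder must pay for not knowing the Karhunen-Loeve Transform (KLT) of its source. The source is a sequence of $T$ i.i.d. Gaussian frames of fixed dimension, with no eigenvalue at the water level. The cost is ideal code length (relative entropy) plus weighted squared error. If the retained part of the KLT has $p$ parameters, the excess cost is $\frac p2\log T$ with unlimited delay. With zero delay it is $\frac K2\log T$, where $K$ is an explicit function of the eigenvalues and $p<K<4p$. The lower bound holds for every coder, on average over a prior. It is attained by an algorithm in which the sender biases its codebook search so as to train the receiver. When some coefficient is discarded, senders without private memory have a minimax excess cost of order $\sqrt{T/\log T}$. The constant $K$ is also exact for binary prefix codes with shared randomness, when many more than $T$ independent streams are coded together.

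## 1 Introduction

A receiver can use the KLT only after it has learned the basis vectors. Davila [1] proposed that it learn them blindly, from the coefficients it is sent and from search directions in a shared random codebook. Goyal, Zhuang and Vetterli [2] proved convergence results for a related backward-adaptive coder. Behind both papers lies the question of how cheaply the basis can be conveyed by any method, and whether blind adaptation is the cheapest. We answer it for Gaussian frames.

Let $x_1,\dots,x_T\in\mathbb R^N$ be independent $\mathcal N(0,R)$ frames, and write $x^n=(x_1,\dots,x_n)$. In a *zero-delay coder* the sender draws a message $m_n$ from a kernel $W_n(\cdot\mid x^n,m^{n-1})$. The receiver has a model $Q_n(\cdot\mid m^{n-1})$ for this message and outputs a reconstructed frame $y_n=y_n(m^n)$. The coder may depend on $T$ but not on $R$. Its cost is

$$E\sum_{n=1}^T\Big[\log\frac{dW_n}{dQ_n}(m_n)+\frac12\|x_n-y_n\|^2\Big].\tag{1}$$

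The first term is the *ideal code length* in nats. Prefix codes, with or without shared randomness, are a special case, and Section 6 converts ideal lengths back into bits. Any other weight on the distortion can be absorbed by scaling the signal.

Let $S=f(R)=(R-I)_+$ be the positive part of $R-I$, and let $V=R-S$. If $R$ is known, reverse water-filling at level 1 gives the least cost per frame,

$$J_0(R)=\tfrac12\log\det(I+S)+\tfrac12\operatorname{tr}V .$$

The *redundancy* $\Delta_T(R)$ is the cost (1) minus $TJ_0(R)$.

Throughout, $R$ lies in a known compact set $\mathcal K$ of matrices with eigenvalues

$$\lambda_1\ge\dots\ge\lambda_r>1>\lambda_{r+1}\ge\dots\ge\lambda_N>0,$$

where $1\le r\le N$ is fixed. Thus $r$ coefficients are retained. A *prior* is a bounded probability density on the symmetric matrices that vanishes outside $\mathcal K$. The matrix $S$ has $p=r(r+1)/2+r(N-r)$ parameters, indexed by $\mathcal P=\{(i,j):i\le r,\ i\le j\le N\}$. Define

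$$d_{ij}=\begin{cases}1-(1-1/\lambda_i)(1-1/\lambda_j)\in(0,1), & j\le r,\\[4pt] \dfrac{\lambda_i-\lambda_j}{\lambda_j(\lambda_i-1)}\in(1,\infty), & j>r.\end{cases}$$

For $d<1$, let $e=e(d)$ be the unique root in $(0,1)$ of $e+e^2-e^3=d$. For $d>1$, let $e=\sqrt d$. Put

$$\kappa(d)=\begin{cases}e(1+e)^2/d,&d<1,\\ (1+e)^2/d,&d>1,\end{cases}\qquad K(R)=\sum_{(i,j)\in\mathcal P}\kappa(d_{ij}).\tag{2}$$

In both cases $1<\kappa<4$. We show that one zero-delay coder has $\Delta_T(R)\le(\frac12K(R)+o(1))\log T$ throughout $\mathcal K$ (Theorem 1). No zero-delay coder does better on average over any prior (Theorem 2).

In lossless coding an unknown parameter costs $\frac12\log T$, whether or not the code is sequential [3]. Logarithmic redundancies are also known for lossy *block* codes under regularity conditions [4, 5]; see [6] for a recent account. For limited-delay coding of individual sequences, the guarantees in [7, 8] grow as powers of $T$. The causal rate-distortion theory of [9, 10] uses the same notion of rate as ours but assumes known statistics. Learning from past reconstructions is studied in [11], its need for exploration in [12], and eigenvector estimation with a random search direction in [13]. To our knowledge, the exact zero-delay coefficient has not been found before. It exceeds $\frac12$ for every parameter.

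## 2 Tracking the KLT with a Steered Codebook Search

The sender sees the frames exactly, so it can estimate $R$ better than the receiver can. Our algorithm keeps both estimates and favors codewords that move the receiver's estimate toward the sender's. Repeatedly signaling the receiver's current error goes back to [14]. Training a receiver's model on samples selected with a better model appears in [15].

Norms are Euclidean or Frobenius. Positive constants $C,c_0$ may change from line to line and do not depend on $T$ or on $R\in\mathcal K$.

For a matrix in $\mathcal K$, written in an eigenbasis, and for $(i,j)\in\mathcal P$, let $\tau_{ij}^2=(1+\mathbf 1_{i=j})\lambda_i\lambda_j$. Let

$$(f_{ij},\sigma_{ij},h_{ij})=\begin{cases}\big(1,\ \sqrt{1-d_{ij}},\ 1\big),&j\le r,\\[2pt] \big(\frac{\lambda_i-1}{\lambda_i-\lambda_j},\ 0,\ 1/d_{ij}\big),&j>r.\end{cases}$$

The map $f$ is smooth near $\mathcal K$. Its derivative multiplies entry $(i,j)$ by the divided difference $f_{ij}$ and annihilates the block $i,j>r$.

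The algorithm takes the basis and all these constants from a rough estimate $R_0\in\mathcal K$. Define coordinates

$$\varphi(R)_{ij}=f(R)_{ij}/(f_{ij}\tau_{ij}),\qquad (i,j)\in\mathcal P .$$

Each $\hat\varphi$ near $\varphi(R_0)$ determines a positive semidefinite matrix $\hat S$ of rank $r$ with $\hat S_{ij}=f_{ij}\tau_{ij}\hat\varphi_{ij}$. The remaining block is fixed by making the Schur complement zero.

A codeword is a pair $m=(y,v)$, where $y$ is the reconstructed frame. Under the receiver's model $Q$, we have $y\sim\mathcal N(0,\hat S)$, and $v=(v_{ij})_{i\le r<j}$ is independent standard Gaussian noise. Define $g(m)\in\mathbb R^p$ by

$$g_{ij}=\frac{(yy^{\mathsf T}-\hat S)_{ij}}{\sqrt{(1+\mathbf 1_{i=j})(\lambda_i-1)(\lambda_j-1)}}\quad(j\le r),\qquad g_{ij}=v_{ij}\quad(j>r).$$

Given a frame $x$ and a small *steering vector* $u$, the sender draws $m$ from

$$W_u(dm\mid x)\ \propto\ \exp\big\{-\tfrac12\|x-y\|^2+u^{\mathsf T}g(m)\big\}\,Q(dm).\tag{3}$$

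For each pair, with $e=e(d_{ij})$, set

$$Z=\sqrt{1+e},\qquad \Gamma=\frac{Z-\sigma}{e},\qquad H=\frac{\Gamma-\sigma}{1-\sigma^2}.$$

We also use $Z,\Gamma,H,\sigma$ for the corresponding diagonal $p\times p$ matrices. If $j\le r$, then $\sigma=Z(1-e)$, $\Gamma=Z$ and $H=Ze/d$. If $j>r$, then $\Gamma=H=Z/e$. In both cases

$$Z\Gamma>1,\qquad h(1+e)+(1-\sigma^2)H^2e=\kappa(d).\tag{4}$$

Table 1 lists the algorithm. It is well defined for all large $T$.

> Set $\rho=1/\log T$ and $n_0=\lceil\log^{10}T\rceil$.
>
> **Start-up, $n\le n_0$.** At $n=1,2,4,\dots$ and at $n=n_0$, send the point of a minimal $1/n$-net of $\mathcal K$ nearest to the sample correlation matrix. Set $y_1=0$. Code each later frame by (3), with $u=0$ and with $\hat S$ equal to $f$ of the latest point sent before that frame. Call the final point $R_0$. Set $\bar R_{n_0}=R_0$ and $\hat\varphi_{n_0}=\varphi(R_0)$.
>
> **For $n=n_0+1,\dots,T$:**
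> 1. Both ends: if $\|\hat\varphi_{n-1}-\varphi(R_0)\|>\rho$, stop, and reconstruct all remaining frames as 0.
> 2. Sender: set $u=H(\varphi(\bar R_{n-1})-\hat\varphi_{n-1})$ if $\|\bar R_{n-1}-R_0\|\le\rho$, and $u=0$ otherwise.
> 3. Sender: draw $m_n$ from (3) using $\hat\varphi_{n-1}$. Set $\bar R_n=\bar R_{n-1}+(x_nx_n^{\mathsf T}-\bar R_{n-1})/n$.
> 4. Both ends: set $\hat\varphi_n=\hat\varphi_{n-1}+Zg(m_n)/n$.

Table 1: The steered KLT coder. The receiver never sees $u$ or $\bar R_n$ after the start-up.

## 3 Algorithm Convergence

Evaluating the Gaussian normalizing integral in (3) shows that the expected cost of a frame is

$$J_R(\hat S)+E\,D(W_u\|W_0),\qquad J_R(\hat S)=\tfrac12\log\det(I+\hat S)+\tfrac12\operatorname{tr}(I+\hat S)^{-1}R,\tag{5}$$

where $D$ is relative entropy. The function $J_R$ is smooth on the manifold of positive semidefinite matrices of rank $r$, and has minimum $J_0(R)$ at $f(R)$. By compactness,

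$$J_R(\hat S)-J_0(R)\le C\|\hat S-f(R)\|^2\qquad\text{for }\hat S\in f(\mathcal K).\tag{6}$$

Note also that $f$, being a projection onto a convex cone after a shift, is 1-Lipschitz.

**Theorem 1:** The coder of Table 1 satisfies $\Delta_T(R)\le\frac12K(R)\log T+o(\log T)$, uniformly over $R\in\mathcal K$.

**Proof:** *Start-up.* The net points cost $O(\log^2n_0)$ in total. By (6), frame $n\le n_0$ has redundancy $O(1/n)$. So the start-up contributes $o(\log T)$.

Call an event negligible if its probability decays faster than every power of $1/T$. Each frame after the start-up has bounded conditional expected cost, so negligible events contribute $o(1)$. Since $n_0\rho^4\ge\log^6T$, Bernstein's inequality shows that $\|R_0-R\|>\rho^2$ is negligible. Condition on a start-up with $\|R_0-R\|\le\rho^2$. Put $\chi=1+n_0\|R_0-R\|^2$, whose unconditional mean is bounded.

*One frame.* Let $\eta=\hat\varphi-\varphi(R)$ and $\omega=\varphi'(R)[xx^{\mathsf T}-R]$. We claim that for $\|\eta\|,\|u\|\le C\rho$,

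$$Eg=-\sigma\eta+(I-\sigma^2)u+O\big(\rho(\|\eta\|+\|u\|)\big),\tag{7}$$

$$\operatorname{Cov}\begin{pmatrix}\omega\\ g\end{pmatrix}=\begin{pmatrix}I&\sigma\\ \sigma&I\end{pmatrix}+O(\rho),\tag{8}$$

$$\text{cost}-J_0(R)=\tfrac12\sum_{\mathcal P}\big[h_{ij}\eta_{ij}^2+(1-\sigma_{ij}^2)u_{ij}^2\big]+O\big(\rho(\|\eta\|^2+\|u\|^2)\big).\tag{9}$$

The law of $(x,m)$ is Gaussian, with parameters smooth in $(R,\hat\varphi,u)$, uniformly in $R_0$. It therefore suffices to compute at the base point $(R_0,\varphi(R_0),0)$.

At that point the retained coordinates of $x$ equal those of $y$ plus independent unit-variance noise. Also $\omega_{ij}=(xx^{\mathsf T}-R_0)_{ij}/\tau_{ij}$. Both $\omega$ and $g$ are white, and $E[g\mid x]=\sigma\omega$. This gives (8), and also $E\operatorname{Cov}(g\mid x)=I-\sigma^2$. The last matrix is both the $u$-derivative of $Eg$ and the $u$-Hessian of $E\,D(W_u\|W_0)$.

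The score for the parameter $R_{ij}/\tau_{ij}$ is $\omega_{ij}$, so the $R$-derivative of $Eg$ is $\sigma\varphi'(R_0)$. For every nearby $R$ we have $Eg=0$ when $\eta=u=0$, because then $y\sim\mathcal N(0,\hat S)$. Hence the $\hat\varphi$-derivative of $Eg$ is $-\sigma$, and (7) follows.

Finally, write $\hat S=f(R_0)+M$. For $j>r$ we have $M_{jj}=\sum_{i\le r}M_{ij}^2/(\lambda_i-1)+O(\|M\|^3)$. The quadratic term of $J_{R_0}(\hat S)$ is thus

$$\frac12\sum_{i\le j\le r}\frac{M_{ij}^2}{\tau_{ij}^2}+\frac12\sum_{i\le r<j}M_{ij}^2\Big(\frac{1-\lambda_j}{\lambda_i-1}+\frac{\lambda_j}{\lambda_i}\Big)=\frac12\sum_{\mathcal P}h_{ij}\Big(\frac{M_{ij}}{f_{ij}\tau_{ij}}\Big)^2 .$$

Together with (5), this gives (9).

*The safeguards are almost never used.* Let $n^*$ be the first $n\ge n_0$ with $\|\bar R_n-R\|>2\rho^2$ or $\|\eta_n\|>\rho/2$. For $n\le n^*$ neither safeguard in steps 1 and 2 is triggered, and (7) gives

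$$\eta_n=(I-Z\Gamma/n)\eta_{n-1}+\big(\xi_n+O(\rho^2)\big)/n .$$

Here the $\xi_n$, set to zero after $n^*$, are martingale differences with uniformly subexponential conditional tails. Since $Z\Gamma>1$, unrolling the recursion gives each $\xi_l$ a deterministic weight of at most $1/n$ in $\eta_n$. The other terms total $O(\rho^2)$.

By Bernstein's inequality, the weighted martingale sum exceeds $\rho^2$ in norm with probability at most $C\exp(-c_0n\rho^4)$. The same bound applies to the event $\|\bar R_n-R\|>2\rho^2$. A union bound shows that $n^*\le T$ is negligible.

*Second moments.* Let $\zeta_n=\varphi'(R)[\bar R_n-R]$, $\varepsilon_n=\zeta_n-\eta_n$ and $\psi_n=(\zeta_n,\varepsilon_n)$. The steering vector is $H\varepsilon+O(\|\bar R-R\|^2)$. For $n\le n^*$, equations (7) and (8) show that $n(\psi_n-\psi_{n-1})$ has conditional mean

$$F\psi_{n-1}+O\big(\rho(\|\psi_{n-1}\|+\|\bar R_{n-1}-R\|)\big)$$

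and conditional covariance $\Pi+O(\rho)$. The matrices $F$ and $\Pi$ have one $2\times2$ block for each pair:

$$F=\begin{pmatrix}-1&0\\ Z\sigma-1&-Z\Gamma\end{pmatrix},\qquad \Pi=\begin{pmatrix}1&1-Z\sigma\\ 1-Z\sigma&1-2Z\sigma+Z^2\end{pmatrix}.$$

Put $\tilde F=F+\frac12I$, and let $\Omega$ have blocks $\operatorname{diag}(1,e)$. From $\Gamma e=Z-\sigma$ and $Z^2=1+e$ we get $\tilde F\Omega+\Omega\tilde F^{\mathsf T}+\Pi=0$.

Let $\Theta_n=nE[\psi_n\psi_n^{\mathsf T};\,n<n^*]-\Omega$. We have $E\|\bar R_n-R\|^2\le C\chi/n$, and by Cauchy-Schwarz the contribution of $n^*=n$ is smaller than every power of $1/T$. Hence

$$\Theta_n=\Theta_{n-1}+\frac1n\Big[\tilde F\Theta_{n-1}+\Theta_{n-1}\tilde F^{\mathsf T}+O\big(\rho(\|\Theta_{n-1}\|+\chi)\big)\Big].$$

The blocks of $\tilde F$ are bounded and triangular, with diagonal entries at most $-\frac12$. After multiplying the $\varepsilon$ coordinates by a small constant, the symmetric part of $\tilde F$ is at most $-0.4I$. In the resulting norm, for large $T$,

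$$\|\Theta_n\|\le\big(1-\tfrac1{2n}\big)\|\Theta_{n-1}\|+C\rho\chi/n .$$

Since $\|\Theta_{n_0}\|\le C\chi$, we obtain $\|\Theta_n\|\le C\chi(\rho+\sqrt{n_0/n})$.

Now $\eta=\zeta-\varepsilon$. By (9) and (4), frame $n+1$ has redundancy at most

$$\frac{K(R_0)+C\chi(\rho+\sqrt{n_0/n})}{2n}.$$

The sum over $n$ is at most $\frac12K(R_0)\log T+C\chi$. Average over the start-up and use the uniform continuity of $K$ on $\mathcal K$. Q.E.D.

## 4 A Lower Bound for All Coders

Let $G_R(\cdot\mid y)=\mathcal N(Vy,V)$. We first split the redundancy into three nonnegative parts.

**Lemma 1:** For any coder of finite cost, with any delay,

$$\Delta_T(R)=D(P_{m^T}\|Q)+E\,D\Big(P_{x^T\mid m^T}\,\Big\|\,\prod_nG_R(\cdot\mid y_n)\Big)+\frac12\sum_nE\,y_n^{\mathsf T}(I-V)y_n ,$$

where $Q=\prod_nQ_n$.

**Proof:** The expected ideal length is $I(x^T;m^T)+D(P_{m^T}\|Q)$. Let $p_R$ be the density of a frame. Checking each coordinate in an eigenbasis gives

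$$\tfrac12\|x-y\|^2=\log\frac{p_R(x)}{G_R(x\mid y)}+\tfrac12x^{\mathsf T}(I+S)^{-1}x+\tfrac12\log\det(I+S)+\tfrac12y^{\mathsf T}(I-V)y .$$

The two middle terms have total mean $J_0(R)$. Sum over the frames and add the length. Q.E.D.

For the rest of this section $R$ is drawn from a prior $\pi$, and $P$ is the joint law. For an interval $\mathcal I$ of frames, let $P'$ keep $R$, $m^T$ and the frames before $\mathcal I$, but redraw each frame in $\mathcal I$ independently from $G_R(\cdot\mid y_n)$. Frames after $\mathcal I$ are omitted from both laws. Put

$$\Lambda(\mathcal I)=D(P\|P')+\frac12\sum_{n\in\mathcal I}E\,y_n^{\mathsf T}(I-V)y_n .$$

By Lemma 1 and the chain rule, any disjoint intervals satisfy

$$\int\Delta_T\,d\pi\ \ge\ I(R;m^T)+\sum_{\mathcal I}\Lambda(\mathcal I).\tag{10}$$

We use two standard consequences of the variational formula for $D$. For any two laws and any event $\mathcal A$,

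$$P(\mathcal A)\log\frac1{P'(\mathcal A)}\le D(P\|P')+\log2.\tag{11}$$

Also $E\sum_{\mathcal I}\|x_n-Vy_n\|^2\le C(|\mathcal I|+\Lambda(\mathcal I))$, and therefore

$$E\sum_{\mathcal I}\|y_n\|^2\le C\big(|\mathcal I|+\Lambda(\mathcal I)\big).\tag{12}$$

For a block of $t$ frames define

$$\Xi=t^{-1/2}\sum(x_nx_n^{\mathsf T}-R),\qquad B=t^{-1/2}\sum(y_ny_n^{\mathsf T}-S).$$

Suppose the block lies in $\mathcal I$, and put $\xi_n=x_n-Vy_n$. Since $VSV=S$,

$$\Xi-VBV=t^{-1/2}\sum\big(Vy_n\xi_n^{\mathsf T}+\xi_ny_n^{\mathsf T}V+\xi_n\xi_n^{\mathsf T}-V\big).\tag{13}$$

Under $P'$ the $\xi_n$ are conditionally independent $\mathcal N(0,V)$ vectors.

The first term of (10) is bounded by the usual argument of Rissanen [3].

**Lemma 2:** If $\int\Delta_T\,d\pi=O(\log T)$, then $I(R;m^T)\ge(\frac p2-o(1))\log T$, whatever the delay.

**Proof:** Take all $T$ frames as one block. By (12), $\sum\|y_n\|^2\le T\log T$ with probability $1-o(1)$. Under $P'$, the probability that this holds while (13) has norm above $\log^2T$ is at most $C\exp(-c_0\log^3T)$. By (11), that event has $P$-probability $o(1)$.

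Since $\Xi$ is tight under $P$, with probability $1-o(1)$ we have

$$\Big\|\frac1T\sum y_ny_n^{\mathsf T}-f(R)\Big\|\le\epsilon:=\frac{C\log^2T}{\sqrt T}.$$

The derivative of $f$ has rank $p$ on the compact set $\mathcal K$, and $\pi$ is bounded. So if $R$ and $m^T$ were independent, this event would have probability at most $C\epsilon^p$. Apply (11) to their joint law and the product of their marginals. Q.E.D.

The second term of (10) will be reduced to the following scalar problem. Let $\iota(d)=1-\log d$ for $d<1$, and $\iota(d)=1/d$ for $d>1$. For $0<\delta<1$ put $s=\sqrt\delta$ and $c=\sqrt{1-\delta}$.

**Lemma 3:** Let $w_0,\dots,w_\ell$ be independent standard normal variables, with $U_0=w_0$ and $U_k=cU_{k-1}+sw_k$. Let $a_1,\dots,a_\ell$ be square integrable and satisfy

$$E\,a_kU_k=0,\qquad E\,a_kw_l=0\quad(l>k).\tag{14}$$

Put $b_k=w_k-a_k$. Then

$$\Phi:=I(w_1,\dots,w_\ell;\,b_1,\dots,b_\ell\mid w_0)+\frac12\sum_{k=1}^\ell\Big(\frac{Ea_k^2}d-\iota(d)\Big)\ \ge\ \frac{\ell\delta}2\big(\kappa(d)-1-o(1)\big)-C_\delta .$$

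Here $o(1)\to0$ as $\delta\to0$. Both error terms are uniform in $\ell$, and in $d$ on compact subsets of $(0,\infty)\setminus\{1\}$.

**Proof:** Assume $\Phi<\infty$. Centering the $a_k$ and replacing $(w,a)$ by a Gaussian vector with the same covariance preserves (14). It cannot increase $\Phi$, because the Gaussian maximizes conditional entropy. So assume that all variables are centered and jointly Gaussian.

We turn the problem into causal coding of noisy observations of an unknown mean. Put $\theta=-w_0$ and

$$X_k=w_k+sc^{-k}\theta,\quad Y_k=X_k-a_k,\quad \mu_k=U_k+c^{-k}\theta,\quad \nu_k=cw_k-sU_{k-1}.$$

Then $\mu_0=0$ and

$$X_k=(\nu_k+s\mu_{k-1})/c,\qquad \mu_k=(s\nu_k+\mu_{k-1})/c.\tag{15}$$

The map $(U_{k-1},w_k)\mapsto(U_k,\nu_k)$ is a rotation, so $\nu_1,\dots,\nu_\ell,U_\ell$ are independent standard normals. By (14), $\nu_k$ is independent of $(\mu_{k-1},Y^{k-1})$, and $U_\ell$ is independent of $(\nu,a)$. Since $\theta=c^\ell(\mu_\ell-U_\ell)$, we have $I(\theta;Y)\le I(\theta;\nu,a)=\ell\log(1/c)$. Therefore

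$$I(w;b\mid w_0)=I(X;Y\mid\theta)\ge I(X;Y)-\ell\log(1/c).\tag{16}$$

Let $P_k=\operatorname{Var}(\mu_k\mid Y^k)$ and $q_k=\operatorname{Var}(X_k\mid\mu_k,Y^k)$. By (15), the covariance of $(X_k,\mu_k)$ given $Y^{k-1}$ has determinant $P_{k-1}$. Given $Y^k$, it has determinant $P_kq_k$. Each $\mu_k$ is a function of $X$, so the chain rule gives

$$2I(X;Y)\ge\log\frac{s^2}{c^2P_1}+\sum_{k=2}^\ell\log\frac{P_{k-1}}{P_kq_k}=\log\frac{s^2}{c^2P_\ell}-\sum_{k=2}^\ell\log q_k.\tag{17}$$

All variances here are positive, since $I(X;Y)$ is finite.

Choose $z>1$, and put

$$\alpha^2=\frac{z^2-1}d,\qquad \beta=\frac{\alpha sz}{z-c},\qquad \gamma=\frac{\beta^2}{z^2}.$$

Substitution in (15) gives

$$\operatorname{Var}(\alpha X_k-\beta\mu_k\mid Y^{k-1})=\gamma P_{k-1}+\alpha^2\Big(\frac{zc-1}{z-c}\Big)^2 .$$

Let $t$ be the regression coefficient of $X_k$ on $\mu_k$ given $Y^k$. Then $Ea_k^2\ge q_k+t^2P_k$, and

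$$\frac{Ea_k^2}d+\operatorname{Var}(\alpha X_k-\beta\mu_k\mid Y^k)\ge\frac{z^2q_k}d+\Big(\frac{t^2}d+(\alpha t-\beta)^2\Big)P_k\ge\frac{z^2q_k}d+\gamma P_k .$$

Conditioning on $Y_k$ cannot increase the variance, and $z^2q/d-\log q\ge1+\log(z^2/d)$. Hence for $k\ge2$,

$$\frac{Ea_k^2}d-\iota(d)-\log q_k\ \ge\ \gamma(P_k-P_{k-1})+\Psi,$$

where

$$\Psi=1+\log\frac{z^2}d-\iota(d)-\frac{z^2-1}d\Big(\frac{zc-1}{z-c}\Big)^2 .$$

Sum over $k$ and use (16) and (17). The boundary terms are controlled by $P_1\le s^2/c^2$ and $\gamma P_\ell-\log P_\ell\ge1+\log\gamma$. We obtain

$$2\Phi\ge\ell\big(\Psi+\log(1-\delta)\big)-C_\delta$$

for either of the following choices of $z$.

If $d<1$, take $z^2=1+\delta(1+e)/(1-e)$. Then $(zc-1)/(z-c)\to e$, and

$$\frac\Psi\delta\to\frac{1+e}{1-e}\Big(1-\frac{e^2}d\Big)=\kappa(d).$$

If $d>1$, take $z^2=d$. Since $(z-c)^2-(zc-1)^2=\delta(z^2-1)$,

$$\frac\Psi\delta=\frac{(z^2-1)^2}{z^2(z-c)^2}\to\frac{(z+1)^2}{z^2}=\kappa(d).$$

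Both limits are uniform on the stated compact sets. Q.E.D.

A coder has *sublinear look-ahead* if $W_n$ may depend on $x^{n'}$, where $n'\ge n$ is a fixed nondecreasing function of $n$ with $n'/n\to1$. Zero delay is the case $n'=n$.

**Lemma 4:** Fix $\delta$, $\ell$ and a sublinear look-ahead. Let $t_k=\lfloor(1-\delta)^{-k_0-k}\rfloor$ and $\mathcal I=(t_0,t_\ell]$. As $k_0\to\infty$, uniformly over coders and over $T\ge t_\ell$,

$$\liminf\Lambda(\mathcal I)\ge\frac{\ell\delta}2\Big(\int K\,d\pi-p-o(1)\Big)-C_\delta,$$

with error terms as in Lemma 3.

**Proof:** Take any sequence of coders and intervals along which $\Lambda(\mathcal I)$ has a finite limit. Let $\Xi_k,B_k$ belong to the block $(t_{k-1},t_k]$, and let $\Xi_0$ belong to $(0,t_0]$.

*Passing to the limit.* By (12) and (13), $\Xi_k-VB_kV$ is tight under $P'$. By (11), it is also tight under $P$. Hence $B_k$ is tight, and along a subsequence $(R,\Xi_0,\dots,\Xi_\ell,B_1,\dots,B_\ell)$ converges in law under $P$. In the limit, condition on $R$, use its eigenbasis, and put

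$$w_k^{ij}=\frac{(\Xi_k)_{ij}}{\tau_{ij}},\qquad b_k^{ij}=\frac{(B_k)_{ij}}{f_{ij}\tau_{ij}},\qquad (i,j)\in\mathcal P.$$

By the central limit theorem, the $w_k^{ij}$ are independent standard normals.

Under $P'$, the conditional law of (13) depends only on $R$ and on the sample correlation matrix of the $y_n$ in the block. That matrix tends to $S$, because $B_k$ is tight. To find the limiting law, rotate the time indices so that all but $N$ of the $y_n$ vanish. The part of (13) that is linear in $\xi$ is Gaussian, and it is independent of all but $N$ terms of the quadratic part.

The limit is therefore centered Gaussian, with independent entries of variance $\tau_{ij}^2(1-\sigma_{ij}^2)$ on $\mathcal P$. Also $(VB_kV)_{ij}=\tau_{ij}h_{ij}b_k^{ij}$. So in the limit of $P'$, given $(R,\Xi_0,B)$, the variables $w_k^{ij}$ with $k\ge1$ are independent $\mathcal N(h_{ij}b_k^{ij},\,1-\sigma_{ij}^2)$.

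The sample correlation matrix of the $y_n$ has a positive semidefinite Schur complement. Therefore

$$\sum_{\text{block }k}y_n^{\mathsf T}(I-V)y_n\ge\operatorname{tr}\big[(I-V)B_kS^+B_k\big]-o_P(1),$$

where $S^+$ is the pseudoinverse. The trace equals $\sum_{\mathcal P}h_{ij}(1-h_{ij})(b_k^{ij})^2$.

Apply data processing, lower semicontinuity of $D$, and Fatou's lemma. Finiteness of the limiting divergence makes $b$ square integrable for almost every $R$. Omitting the indices $k,i,j$, we get

$$\lim\Lambda(\mathcal I)\ge I(w;\Xi_0,B\mid R)+\frac12\sum_{k=1}^\ell\sum_{\mathcal P}E\Big[\frac{(w-hb)^2}{1-\sigma^2}+\log(1-\sigma^2)-1+h(1-h)b^2\Big],$$

where $w$ in the first term collects the variables with $k\ge1$. Given $R$, the bracket has mean $E(w-b)^2/d-\iota(d)$ for both kinds of pair. The pairs are independent given $R$, so the information is at least the sum of the separate informations. Thus

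$$\lim\Lambda(\mathcal I)\ge\int\sum_{\mathcal P}\Phi_{ij}(R)\,d\pi,$$

where $\Phi_{ij}$ is the quantity in Lemma 3. It remains to verify (14) for $a_k=w_k-b_k$.

*Causality.* Let $\tilde R_t$ be the sample correlation matrix of $x^t$. We first show that

$$E\big[\sqrt t(\tilde R_t-R)\mid x^t\big]\to0\quad\text{in }L^1.\tag{18}$$

For symmetric $M$, the derivative of the log-likelihood in the direction $RMR$ is $\frac t2\operatorname{tr}M(\tilde R_t-R)$. For a smooth compactly supported density on the positive definite matrices, integration by parts then gives

$$\sup_{|\psi|\le1}\big|E\,\psi(x^t)\sqrt t\operatorname{tr}M(\tilde R_t-R)\big|=O(t^{-1/2}).$$

Approximate $\pi$ in $L^1$ by such densities. Since $E[\sqrt t\|\tilde R_t-R\|\mid R]$ is uniformly bounded near $\mathcal K$, (18) follows.

Let $\hat R_k$ and $\hat S_k$ be the sample correlation matrices of the $x_n$ and the $y_n$ in block $k$. Put

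$$A_k=\sqrt{t_k-t_{k-1}}\,\big(f(\hat R_k)-\hat S_k\big)=f'(R)[\Xi_k]-B_k+o_P(1).$$

In the limit, $(A_k)_{ij}=f_{ij}\tau_{ij}a_k^{ij}$. The essential point is that $A_k$ is computed without knowing $R$. With $t=t_k'$, it is conditionally independent of $R$ and of the later frames given $x^t$. (Extend the source beyond $T$ if necessary.) By (18), every bounded Lipschitz $\psi$ satisfies

$$E\big[\psi(\tilde R_t,A_k)\sqrt t(\tilde R_t-R)\big]\to0 .$$

Here $\tilde R_t\to R$ in probability. The matrix $\sqrt t(\tilde R_t-R)$ is bounded in $L^2$, and its limiting entries are $\tau_{ij}U_k^{ij}$ because $t/t_k\to1$. Hence $E[U_k^{ij}\mid R,A_k]=0$ in the limit.

For $l>k$, all but a vanishing fraction of block $l$ is independent of $A_k$ given $R$. So $E[w_l^{ij}\mid R,A_k]=0$ as well. This proves (14) for almost every $R$, and Lemma 3 applies. Q.E.D.

**Theorem 2:** For every prior $\pi$, every sequence of coders with zero delay, or with a fixed sublinear look-ahead, satisfies

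$$\liminf_{T\to\infty}\frac1{\log T}\int\Delta_T\,d\pi\ \ge\ \frac12\int K\,d\pi .$$

With unlimited look-ahead, the least value of $\int\Delta_T\,d\pi$ is $(\frac p2+o(1))\log T$.

**Proof:** We may assume $\int\Delta_T\,d\pi=O(\log T)$. In (10), use the intervals of Lemma 4 with $k_0=0,\ell,2\ell,\dots$. Their number is $\log T/(\ell\,|\log(1-\delta)|)+O(1)$. All but boundedly many satisfy the bound of Lemma 4 to within 1, and the rest have $\Lambda\ge0$. Apply Lemma 2 and divide by $\log T$. Letting $T\to\infty$, then $\ell\to\infty$, then $\delta\to0$ proves the first claim.

With unlimited look-ahead, Lemma 2 gives the lower bound. For the upper bound, take a $T^{-1/2}$-net of $f(\mathcal K)$ with $O(T^{p/2})$ points. Send the point $\hat S$ nearest to $f(\tilde R_T)$, and code all frames by (3) with $u=0$. The frames cost $T\,EJ_{\tilde R_T}(\hat S)$. By (6),

$$J_{\tilde R_T}(\hat S)-J_{\tilde R_T}(S)\le C\|\hat S-S\|^2+C\|\hat S-S\|\,\|\tilde R_T-R\|.$$

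The right side has mean $O(1/T)$, and $EJ_{\tilde R_T}(S)=J_0(R)$. Q.E.D.

## 5 Algorithms Without Steering

Call a zero-delay coder *passive* if $W_n$ depends only on $x_n$ and $m^{n-1}$. Its sender remembers nothing that the receiver does not know. The algorithms of [1], including the codebook search, and those of [2] are passive. Once a coefficient is discarded, no coder of this kind has logarithmic minimax redundancy.

**Theorem 3:** If $r<N$ and $\mathcal K$ has nonempty interior, the least value of $\sup_{\mathcal K}\Delta_T$ over passive coders is of order $\sqrt{T/\log T}$.

**Proof:** *Lower bound.* Rotate the first and last eigenvectors of an interior point of $\mathcal K$ through a small angle $\vartheta$. Give $\vartheta$ a smooth density $\pi_1$, supported on a short interval and with finite Fisher information. Let $\Delta=1+E\Delta_T$. Superscripts $(1)$ and $(N)$ denote coordinates in the rotated eigenbasis.

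The score of frame $n$ is a constant multiple of $x_n^{(1)}x_n^{(N)}$. Let $\xi_n$ be its conditional mean given $(m^T,\vartheta)$. Passivity implies that $\xi_n$ depends only on $(m^n,\vartheta)$ and has mean zero given $(m^{n-1},\vartheta)$. So the $\xi_n$ are orthogonal. For a bounded estimate $\hat\vartheta(m^T)$, integration by parts as in the van Trees inequality [16] gives

$$1=E\Big[(\hat\vartheta-\vartheta)\Big(\sum_n\xi_n+\frac{\pi_1'}{\pi_1}\Big)\Big],\qquad\text{so}\qquad 1\le E(\hat\vartheta-\vartheta)^2\Big(\sum_nE\xi_n^2+C\Big).\tag{19}$$

Put $\gamma_n=D(P_{x_n\mid m^T,\vartheta}\|G_R(\cdot\mid y_n))+(y_n^{(N)})^2$. Lemma 1 gives $\sum E\gamma_n\le C\Delta$. A law whose mean is $a$ has divergence at least $a^2/(2\lambda)$ from $\mathcal N(0,\lambda)$. Apply this to $x_n^{(N)}-\lambda_Ny_n^{(N)}$ conditionally on $x_n^{(1)}$, and use Cauchy-Schwarz. The result is

$$\xi_n^2\le C\gamma_n\,E\big[(x_n^{(1)})^2\mid m^T,\vartheta\big].$$

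By Jensen's inequality the last factor has a bounded exponential moment, so it exceeds $C\log T$ with probability at most $T^{-4}$. Also $E\xi_n^4\le C$. Hence $\sum E\xi_n^2\le C\Delta\log T$.

Choose $\hat\vartheta$ in the interval to minimize the energy of the $y_n$ along the last rotated eigenvector. The triangle inequality gives

$$\sin^2(\hat\vartheta-\vartheta)\sum(y_n^{(1)})^2\le4\sum(y_n^{(N)})^2 .$$

For small $c_0$, consider the event that $\sum(y_n^{(1)})^2<c_0T$ and $\sum(x_n^{(1)})^2>T(1+\lambda_1)/2$. It has exponentially small probability under $P'$, with $\mathcal I=[1,T]$. The second condition fails with exponentially small probability under $P$. So by (11), the first condition has $P$-probability at most $C\Delta/T$.

It follows that $E(\hat\vartheta-\vartheta)^2\le C\Delta/T$. Now (19) gives $\Delta^2\ge c_0T/\log T$.

*Upper bound.* Send the first $\lceil T^{0.4}\rceil$ frames rounded to a grid of step $1/T$, at expected cost $O(\log T)$ each. Both ends obtain $R_1\in\mathcal K$ with $E\|R_1-R\|^2=O(T^{-0.4})$. Outside a negligible event, $\|R_1-R\|\le T^{-0.1}$.

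Code the next $n_2=\lceil T^{0.8}\rceil$ frames using $f(R_1)$ and $u=0$. By (6) their redundancy is $O(T^{0.4})$. Fix finitely many unit vectors $a$ such that the variances $a^{\mathsf T}Ra$ determine $R$. With each of these frames also send the flags $\mathbf 1\{|a^{\mathsf T}x_n|>\theta_a\}$. Choose $\theta_a$ so that a flag has probability $\epsilon=T^{-0.3}(\log T)^{-3/2}$ under $R_1$, and code it with that probability.

Then $\theta_a^2\asymp\log T$, and the true flag probabilities are $\epsilon(1+o(1))$. The flags cost $O(n_2\epsilon\log T)=O(\sqrt{T/\log T})$.

The flag frequencies, clipped to $[\epsilon/2,2\epsilon]$, have relative mean squared error $O(1/(n_2\epsilon))$. The logarithm of a flag probability has derivative of order $\log T$ with respect to the variance. Inverting gives $R_2\in\mathcal K$ with

$$E\|R_2-R\|^2\le\frac C{n_2\epsilon\log^2T}\le\frac C{\sqrt{T\log T}} .$$

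Code the remaining frames using $f(R_2)$ and $u=0$, and apply (6). Q.E.D.

## 6 From Ideal Lengths to Bits

A kernel such as (3) can be implemented by searching a shared codebook. We use the Poisson functional representation of Li and El Gamal [17]. Let $m(1),m(2),\dots$ be independent draws from $Q$, and let $t(1)<t(2)<\cdots$ be the arrival times of an independent unit-rate Poisson process. For $W\ll Q$, let $k$ minimize $t(k)\big/\frac{dW}{dQ}(m(k))$. Then $m(k)\sim W$ and $E\log k\le D(W\|Q)+2$. For (3), the sender minimizes

$$\tfrac12\|x-y(k)\|^2+\log t(k)-u^{\mathsf T}g(m(k)),$$

and transmits only the index.

Writing the index in binary adds an overhead at every time step. As is customary in causal rate-distortion theory [18], we spread this overhead over parallel streams.

**Theorem 4:** Consider $L$ independent streams whose correlation matrices are drawn independently from a prior $\pi$, with $L/T\to\infty$. At each time the sender emits one prefix-free binary string, from which, with the earlier strings and shared randomness, all $L$ current frames are reconstructed. Measure string length in nats. The least expected redundancy per stream is

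$$\Big(\frac12\int K\,d\pi+o(1)\Big)\log T .$$

**Proof:** Run Table 1 for every stream, and apply the search to the product kernel with a fresh codebook at each time. An Elias code describes $k$ in $\log k+2\log(1+\log k)+O(1)$ nats. The expected divergence, averaged over time, is $O(L)$. By Jensen's inequality the total overhead is $O(T\log L)$, which is $o(\log T)$ per stream. Theorem 1 gives the upper bound.

Conversely, include the shared randomness in $m_1$. By Kraft's inequality, the expected total length is at least the information between all the frames and $m^T$. By independence, this is at least the sum of the informations for the separate streams. For one stream, the others act as private randomness, so the messages define a zero-delay coder. Take $Q$ to be the marginal law of $m^T$ and apply Theorem 2 to the stream of least redundancy. Q.E.D.

## 7 Summary and Discussion

For i.i.d. Gaussian frames and ideal code lengths, each parameter of the retained KLT costs $\frac12\kappa(d_{ij})\log T$ without delay, against $\frac12\log T$ with unlimited delay. Sublinear look-ahead does not reduce this cost.

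When both eigenvalues of a pair are far above the water level, $\kappa\to1$ and the lossless coefficient is recovered. When either approaches the water level with the other fixed and retained, $\kappa\to4$. For example, take $N=16$ and $r=4$, with retained eigenvalues 4 and discarded eigenvalues $1/4$. Then $p=58$, while (2) gives $K\approx115.5$. Zero delay doubles the cost of learning this transform.

The results support the proposal of [1] that the receiver learn from the codewords: after a start-up of negligible cost, the optimal coder sends only codebook indices. They also show that the sender should not merely mirror the receiver. When coefficients are discarded, a private estimate at the sender reduces the minimax redundancy from order $\sqrt{T/\log T}$ to order $\log T$.

The statement in bits needs many parallel streams. For a single stream of fixed dimension, the overhead of binary coding is incurred at every frame, and we have not determined it. We have also not treated continuously drifting $R$, or $N$ growing with $T$.

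## References

[1] C. E. Davila, "Blind adaptive estimation of KLT basis vectors," *IEEE Trans. Signal Processing*, vol. 49, 2001.

[2] V. K. Goyal, J. Zhuang and M. Vetterli, "Transform coding with backward adaptive updates," *IEEE Trans. Inform. Theory*, vol. 46, 2000.

[3] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. 30, 1984.

[4] P. A. Chou, M. Effros and R. M. Gray, "A vector quantization approach to universal noiseless coding and quantization," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[5] I. Kontoyiannis and J. Zhang, "Arbitrary source models and Bayesian codebooks in rate-distortion theory," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[6] A. Mahmood and A. B. Wagner, "Minimax rate-distortion," arXiv:2202.04481.

[7] T. Linder and G. Lugosi, "A zero-delay sequential scheme for lossy coding of individual sequences," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

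[8] A. György and G. Neu, "Near-optimal rates for limited-delay universal lossy source coding," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[9] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Problems Inform. Transmission*, vol. 9, 1973.

[10] T. Tanaka, K.-K. K. Kim, P. A. Parrilo and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[11] R. Zamir and K. Rose, "Natural type selection in adaptive lossy compression," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[12] N. Weinberger and R. Zamir, "Exploration-exploitation tradeoff in universal lossy compression," *Proc. IEEE ISIT*, 2025.

[13] A. Saad-Falcon, B. Ancelin and J. Romberg, "Global convergence of adaptive sensing for principal eigenvector estimation," arXiv:2505.10882.

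[14] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inform. Theory*, vol. 12, 1966.

[15] S. Qiu, M. Finzi, Y. Zheng, K. Zhang and A. G. Wilson, "Requential coding: Pushing the limits of model compression with self-generated training data," arXiv:2607.11883.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[18] S. Tatikonda, A. Sahai and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Automat. Control*, vol. 49, 2004.
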